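# Echoes of Quantization Noise in Bidirectional Platoons: Vehicle Detection and Membership Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Probabilistic quantization has been proposed to hide the states of connected vehicles from an eavesdropper. This paper asks whether it hides the *presence* of a vehicle. We consider a bidirectional platoon with a fixed gain that starts in exact formation behind a constant-speed head vehicle. The eavesdropper hears only a front fraction $\theta<1$ of the platoon. Without quantization, she cannot distinguish $N$ followers from $N+1$. With probabilistic quantization she can, because the rounding errors of the head vehicle echo off the tail. For every sufficiently small fixed sampling period, an explicit test succeeds after a listening time of order $N^{4/3}$. When the sampling period is polynomially small in $N$ and the cruising speed is not a quantization level, we prove that no attack is asymptotically better. In that regime the whole differential privacy curve converges to that of a Gaussian mechanism with an explicit parameter, and this parameter does not depend on the quantization step.

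## I. Introduction

Vehicle-to-vehicle communication allows automated vehicles to drive in close formation. Each vehicle broadcasts its position, velocity and acceleration, and corrects its motion using the broadcasts of its neighbors. Anyone within radio range can record these messages.

Randomized rounding is an inexpensive defense, and it has been analyzed in distributed optimization [2] and networked control [3]. Zhang, Li and Lin [1] brought it to platoons. They showed that one release of the probabilistically quantized states is differentially private with respect to small changes of those states, and that a larger quantization step buys more privacy at the cost of control accuracy.

Differential privacy was originally meant to hide whether an individual takes part at all [4]. For a platoon, this suggests a different question. *Can a listener at the front tell that one more vehicle is driving at the rear, out of radio range, and how long must she listen?* An undisturbed platoon with exact messages reveals nothing of the kind. Rounding noise, however, enters the feedback loop and probes the whole string.

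The closest earlier work concerns network size and topology. Haehne et al. [5] recover the number of units from the rank of a matrix built from many trajectories, and Porfiri [6] relates that method to observability. Tyloo and Delabays [7] estimate the size by injecting a sinusoid slower than every mode of the network. Katewa et al. [8] add measurement noise to make a consensus topology differentially private. To our knowledge, no earlier work determines the observation time needed to detect one hidden agent in a chain, or identifies the privacy quantizer as the source of the leak.

The main contributions are as follows. Both concern the bidirectional topology, started in exact formation at constant speed.

First, we give a passive test that detects the extra vehicle in time of order $N^{4/3}$ at any sufficiently small sampling period (Theorem 2). This is well before the slowest mode relaxes, which takes time of order $N^2$.

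Second, for polynomially fast sampling and a cruising speed off the quantization lattice, we find the exact limiting privacy curve (Theorem 3). After listening time $T$, it is the Gaussian curve with
$$\mu^2=\frac{8K_1}{3\sqrt{\pi(K_2-\tau K_1)}}\cdot\frac{T^{3/2}}{(1-\theta)N^2},$$
where $K_1,K_2$ are the position and velocity gains and $\tau$ is the engine lag. Fast sampling corresponds to the model of [1], which rounds afresh at every instant. The result holds for the actual lattice-valued messages, with no Gaussian model of the rounding errors.

We borrow the wave transfer function from wave-based platoon control [9], and the Gaussian privacy curve from [10]. The idea of steering one copy of a system onto another by shifting its noise comes from asymptotic coupling [11].

Section II formulates the problem. Section III treats deterministic quantization and the other cases without leakage. Section IV analyzes probabilistic quantization, and Section V concludes.

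*Notations:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product of signals, and $\Phi$ is the standard normal distribution function. We write $\partial^2y_i=y_{i-1}-2y_i+y_{i+1}$. The positive constants $c,C$ may change from line to line and never depend on $N$ or on the sampling period.

## II. Modeling and Problem Description

### A. Communication Topology

The head vehicle has index $0$ and the followers have indices $1,\dots,N$. Follower $i$ listens to a set $\mathcal N_i$ of vehicles. In the bidirectional (BD) topology, $\mathcal N_i=\{i-1,i+1\}$ for $i<N$ and $\mathcal N_N=\{N-1\}$. In the look-ahead topologies PF, PLF, TPF and TPLF of [1], each vehicle listens only to vehicles in front of it.

### B. Vehicle Longitudinal Dynamics

As in [1], the state $x_i=[p_i,v_i,a_i]^\top$ obeys
$$\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \tau\dot a_i=u_i-a_i. \tag{1}$$
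The head vehicle cruises at a constant speed $v_0>0$. With $d_i=[id_r,0,0]^\top$, the tracking error is $\varepsilon_i=x_i+d_i-x_0$. We assume $\varepsilon_i(0)=0$ for all $i$.

At time $kh$, vehicle $i$ broadcasts a quantized state $q_i[k]$. The input, held for one period $h$, is
$$u_i=K\sum_{j\in\mathcal N_i}(q_j+d_j-q_i-d_i). \tag{2}$$
The gain $K=[K_1,K_2,K_3]$ does not depend on $N$, since otherwise it would disclose $N$ by itself. We assume $K_1>0$, $K_2>\tau K_1$ and $K_3\ge0$. This makes the unquantized continuous-time BD platoon stable at every length.

The deterministic quantizer rounds each coordinate to the nearest point of $\Delta\mathbb Z$. The probabilistic quantizer of [1] can be written as
$$\mathcal Q_p(x)=\Delta\lfloor x/\Delta+U\rfloor, \tag{3}$$
where $U$ is uniform on $[0,1)$ and independent across coordinates, vehicles and times.

### C. Problem Formulation

The eavesdropper knows the model, the gain and the trajectory of the head vehicle. She records $q_0[k],\dots,q_m[k]$ for $0\le k<n=\lceil T/h\rceil$, where $1\le m<N$. Let $P_N$ be the law of her record in the *short* platoon, with $N$ followers. Let $P_{N+1}$ be its law in the *long* platoon, with $N+1$ followers.

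**Definition 1 (Membership privacy).** For $\epsilon\ge0$, let $\delta_N(\epsilon,T)$ be the least $\delta$ such that, for all events $\mathcal S$,
$$P_N(\mathcal S)\le \mathrm e^\epsilon P_{N+1}(\mathcal S)+\delta,\qquad P_{N+1}(\mathcal S)\le \mathrm e^\epsilon P_N(\mathcal S)+\delta .$$

This is $(\epsilon,\delta)$-differential privacy for adding or removing one unheard vehicle. The function $\delta_N$ is nondecreasing in $T$.

## III. Deterministic Quantization

The following observation is the baseline for the rest of the paper.

**Theorem 1.** We have $\delta_N(0,T)=0$ for all $T$ in each of these cases:

1) the messages are exact;
2) the quantizer is deterministic and $d_r\in\Delta\mathbb Z$;
3) the topology is PF, PLF, TPF or TPLF, with either quantizer.

*Proof:* In cases 1) and 2), exact formation gives $q_i+d_i=q_0$ for every $i$. All inputs therefore vanish, the formation persists, and the messages do not depend on $N$. In case 3), vehicles $0,\dots,m$ receive nothing from the others. ∎

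## IV. Probabilistic Quantization

From now on the topology is BD and the quantizer is (3). We take limits in the regime
$$N\to\infty,\qquad T/N^{4/3}\to\Lambda\in(0,\infty),\qquad m/N\to\theta\in[0,1). \tag{4}$$
The parameters $K,\tau,\Delta,v_0,d_r$ are fixed. The period $h\le h_0$ may vary with $N$, where $h_0>0$ depends only on the fixed parameters. We also fix an auxiliary number $0<\eta<(1-\theta)/4$. Constants may depend on $\Lambda$ and $\eta$ unless stated otherwise.

### A. Wave Description of the Platoon

Define
$$e_i=K(q_i-x_i),\qquad y_i=K(q_i+d_i-x_0)=K\varepsilon_i+e_i .$$
The eavesdropper knows $y_0=e_0$ and $y_1,\dots,y_m$. The $e_i$ are martingale differences bounded by $\Delta\|K\|_1$, and they are independent across vehicles given the past. The entries of $e_0$ are independent. The other $e_i$ remain martingale differences given the whole of $e_0$.

Rounding a scalar $x$ has variance $V(x)=\Delta^2\{x/\Delta\}(1-\{x/\Delta\})$, where braces denote the fractional part. Hence $e_i$ has conditional variance $\sigma_i^2=\sum_{\iota=1}^3K_\iota^2V(x_{i,\iota})$. Let $\bar\sigma_i^2$ be its value on the nominal trajectory $x_0-d_i$, and let $\sigma^2=K_1^2\Delta^2/6+K_2^2V(v_0)$. The function $V$ is Lipschitz and periodic with mean $\Delta^2/6$, so
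$$|\sigma_i^2-\bar\sigma_i^2|\le C|\varepsilon_i|,\qquad \Omega_i[k]:=h\sum_{k'\le k}(\bar\sigma_i^2[k']-\sigma^2)=O(1+hT). \tag{5}$$

A *filter* $F(s)=\sum_{l\ge0}F[l]\mathrm e^{-lhs}$ acts on signals of length $n$ by causal convolution, and $F^\top$ is the transposed matrix. It is strictly causal if $F[0]=0$. We evaluate filters at $s=\alpha+\mathrm i\omega$ with $|\omega|\le\pi/h$ and, by default, $\alpha=1/T$. Set $\|F\|_\infty=\sup_\omega|F|$ and
$$\|F\|_2^2=\frac1{2\pi}\int|F|^2d\omega=\frac1h\sum_lF[l]^2\mathrm e^{-2\alpha lh}.$$
For any signal $x$ and any bounded martingale difference sequence $e$, Parseval's identity gives
$$\begin{gathered}\|Fx\|\le C\|F\|_\infty\|x\|,\qquad \mathbb E\|Fe\|^2\le CT\|F\|_2^2,\\ \sum_{l<n}F[l]^2\le Ch\|F\|_2^2,\qquad \sum_{l<n}|F[l]|\le C\sqrt T\|F\|_2 .\end{gathered}\tag{6}$$

Let $H$ be the sampled transfer function of (1), so that $\varepsilon_i=Hu_i$, and let $G=KH$. By (2), the short platoon satisfies
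$$y_i=G\,\partial^2y_i+e_i\quad(1\le i\le N),\qquad y_0=e_0,\quad y_{N+1}:=y_N. \tag{7}$$
The long platoon satisfies (7) with $N+1$ in place of $N$. With $z=(\mathrm e^{hs}-1)/h$ and $\tau_h=h/(1-\mathrm e^{-h/\tau})$, partial fractions give
$$G=\frac{K_1}{z^2}+\frac{K_2-\tau K_1+hK_1/2}{z}+\frac{K_3-\tau(K_2-\tau K_1)}{1+\tau_hz}. \tag{8}$$
The entries of $H$ are obtained by taking $K$ to be a unit vector. Put $b=K_2-\tau K_1-hK_1/2$ and $\beta=b/(2K_1^{3/2})$.

**Lemma 1.** For $\operatorname{Re}s>0$, the equation $G(1-w)^2=w$ has a unique solution with $|w|<1$. This solution is a strictly causal filter and acts on signals as a contraction. For $0<\alpha\le1$,
$$\begin{gathered}|w|\le \mathrm e^{-c\min(1,\alpha+\omega^2)},\qquad |w|\le\frac C{1+|s|},\\ c\min(1,|s|)\le|1-w|\le C|s|,\qquad |1+w|\ge c .\end{gathered}\tag{9}$$
In a fixed disc around $0$ we have $w=\mathrm e^{-\gamma}$, with $\gamma$ analytic and $\gamma=s/\sqrt{K_1}-\beta s^2+O(|s|^3)$.

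*Proof:* The map $w\mapsto w/(1-w)^2$ sends the unit disc conformally onto $\mathbb C\setminus(-\infty,-1/4]$. We examine three regions.

Near zero, (8) gives $1/G=(s^2/K_1)(1-bs/K_1+O(s^2))$, uniformly in $h$. Solving $4\sinh^2(\gamma/2)=1/G$ gives the stated expansion, and
$$\operatorname{Re}\gamma=(\alpha/\sqrt{K_1}+\beta\omega^2)(1+O(|s|))>0. \tag{10}$$

For large $|s|$, the bounds $|z|\ge c|s|$ and $|1+\tau_hz|\ge c(1+|s|)$ give $|G|\le C/|s|$, and hence $|w|\le C/|s|$.

On the remaining compact half-annulus, $G$ converges uniformly as $h\to0$ to $(K_1+K_2s+K_3s^2)/(s^2(\tau s+1))$. This limit takes no negative real value there, because $\tau s^3+(1+\lambda K_3)s^2+\lambda K_2s+\lambda K_1$ is Hurwitz for every $\lambda>0$. Thus $|w|\le1-c$ there for small $h$.

These facts give (9). Finally, $w$ is an analytic function of $\mathrm e^{-hs}$ in the unit disc that is bounded by one and vanishes at the origin. It is therefore strictly causal and contractive. ∎

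The sequences $w^{\pm j}$ solve $\varphi_j=G\partial^2\varphi_j$. For any such solution, summation by parts in (7) gives
$$\sum_{j=i}^M\varphi_je_j=G(\varphi_{i-1}y_i-\varphi_iy_{i-1})-G(\varphi_My_{M+1}-\varphi_{M+1}y_M). \tag{11}$$
Let $R=(1+w^{2N+1})^{-1}$, the filter that sums the successive echoes. Taking $\varphi_j=w^{-j}-w^j$, $i=1$ and $M=N$ shows that, in the short platoon,
$$y_N=w^N(1+w)Re_0+\sum_{j=1}^N\Gamma_je_j,\qquad \Gamma_j=(1-w)R\,(w^{N-j}-w^{N+j}). \tag{12}$$
The first term is the head-to-tail transfer function of [9]. From (9),
$$\tfrac12\le|R|\le C\Big(1+\frac1{N(\alpha+\omega^2)}\Big)\le CN^{1/3},\qquad |s|\,|w|^{\eta N}\le CN^{-1/2}. \tag{13}$$

Call a filter $F$ *negligible* if
$$|F|\le C\Big(\sqrt N|s|+\frac1{N|s|}\Big)|w|^{\eta N}|R| .$$
The factor in parentheses is at least $2N^{-1/4}$. Define the waves generated by the head vehicle and their typical energy by
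$$\xi_J=w^JRe_0,\qquad \mathcal E=\frac{\sigma^2K_1T^{3/2}}{3N\sqrt{\pi b}}\asymp N .$$

**Lemma 2.**

1) A negligible filter satisfies $\|F\|_2^2\le CN^{-1/2}$. Hence $\mathbb E\|Fe\|^2\le CN^{5/6}$ for bounded martingale differences $e$.
2) Uniformly for $\eta N\le J\le4N$,
$$\mathbb E\|\xi_J\|^2=(1+O(h)+o(1))\mathcal E,\qquad \operatorname{Var}\|\xi_J\|^2=o(N^2),\qquad |\xi_J[k]|\le C\sqrt N .$$
The constant in $O(h)$ does not depend on $\Lambda$ or $\eta$.

*Proof:* By (9), frequencies outside a small fixed interval around $0$ contribute $O(\mathrm e^{-cN})$ to all the integrals below. Inside that interval write $(2N+1)\gamma=x+\mathrm i\phi$. Then $x\asymp N(\alpha+\omega^2)$ and $d\phi/d\omega=(2N+1)K_1^{-1/2}(1+O(|s|))$.

Split the interval into pieces $I_l=\{|\phi-2\pi l|\le\pi\}$, each of length $\asymp1/N$. On each piece, $\alpha+\omega^2$ varies by a factor $1+O(\sqrt T/N)=1+o(1)$. We have $|R|^{-2}=2\mathrm e^{-x}(\cosh x+\cos\phi)$, and for fixed $x$ the mean of $(\cosh x+\cos\phi)^{-1}$ over a period is $1/\sinh x$. Bounding $x$ by its extreme values on $I_l$, and using $|R|\le C$ when $x\ge c$, we obtain two estimates:

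- The mean of $|R|^2$ on $I_l$ is at most $C(1+1/x)$.
- If $|\omega|\le N^{-3/5}$ on $I_l$, this mean is $(1+o(1))/(2x)$.

For 1), note that $N|s|^2\le Cx$. The term $\sqrt N|s|$ therefore contributes at most $C\int(1+x)\mathrm e^{-cx}d\omega\le CN^{-1/2}$. Next consider the term $1/(N|s|)$. Where $|\phi|\le\pi/2$ we have $|R|\le1$, which contributes at most $CT/N^2$. Elsewhere on $I_l$ we have $N|s|\ge c(1+|l|)$, and $\int_{I_l}|R|^2d\omega\le CT/N^2$. The total is $O(T/N^2)=O(N^{-2/3})$.

For 2), let $F=w^JR$ and $\alpha=a/T$, with any fixed $a>0$. The range $|\omega|>N^{-3/5}$ contributes $O(N^{-2/5})$ to $\|F\|_2^2$. On the complementary range $|w|^J\to1$, so (10) gives
$$\|F\|_2^2\sim\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{4N(\alpha/\sqrt{K_1}+\beta\omega^2)}=\frac{K_1}{4N\sqrt{2b\alpha}}\asymp N^{-1/3}. \tag{14}$$
Consider the measure with mass $4N\sqrt{\pi b}\,F[l]^2/(K_1h\sqrt T)$ at each point $lh/T$. By (14), its Laplace transform at $2a$ tends to $\sqrt{\pi/(2a)}$. The continuity theorem for Laplace transforms [12, XIII.1] shows that it converges to $t^{-1/2}dt$. By (5),
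$$\mathbb E\|\xi_J\|^2=\frac1h\sum_{l<n}F[l]^2\big(\sigma^2(T-lh)+O(1+hT)\big).$$
Since $\int_0^1(1-t)t^{-1/2}dt=4/3$, this gives the mean.

The energy is a quadratic form in independent, bounded, centered variables. Its variance is thus at most $C\operatorname{tr}(F^\top F)^2\le C\|F\|_\infty^2\,T\|F\|_2^2\le CN^{5/3}$. The pointwise bound follows from (6) and (14). ∎

### B. Detection of the Last Vehicle

From now on let
$$\varphi_j=w^j+w^{2N+3-j},\qquad \Pi_j=w^{-m}\varphi_j,\qquad \xi=\xi_{2N+3-m}.$$
The eavesdropper can compute
$$r=w^{-m}G(\varphi_{m-1}y_m-\varphi_my_{m-1}),\qquad Y=\langle\xi,r\rangle .$$
The filters in $r$ are causal because $G/w=(1-w)^{-2}$. She declares the platoon short if $Y>2\|\xi\|^2$, and long otherwise.

**Theorem 2.** There is $c_0>0$, depending only on $K$ and $\tau$, with the following property. In regime (4) with $h\le h_0$, both error probabilities of this test are at most $\exp(-c_0\Lambda^{3/2})+o(1)$. Consequently,
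$$\liminf\delta_N(\epsilon,T)\ge1-(1+\mathrm e^\epsilon)\exp(-c_0\Lambda^{3/2}).$$

*Proof:* Since $\varphi_{N+2}=\varphi_{N+1}$, identity (11) gives $r=\sum_{j=m}^{N+1}\Pi_je_j$ in the long platoon. The short platoon satisfies the equations of the long one if we set $y_{N+2}=y_{N+1}=y_N$ and $e_{N+1}:=y_N$. So the same identity holds there, with last term $\Pi_{N+1}y_N$.

By (12), the part of this last term driven by $e_0$ is
$$4\xi+w^{2N+1-m}(1-w)(1+3w)Re_0 .$$
The second filter is negligible, so it contributes $O_P(N^{11/12})$ to $Y$. By (13),
$$\|\Pi_{N+1}\Gamma_j\|_\infty\le C(N^{-1/2}+\sqrt T/N)\le CN^{-1/3}.$$
Given $e_0$, the rest of $\langle\xi,\Pi_{N+1}y_N\rangle$ is thus a martingale sum with variance at most $CN^{1/3}\|\xi\|^2$. Therefore
$$Y=\begin{cases}\displaystyle\sum_{j=m}^{N+1}\langle\Pi_j^\top\xi,e_j\rangle,&\text{long platoon},\\[2mm] \displaystyle4\|\xi\|^2+\sum_{j=m}^{N}\langle\Pi_j^\top\xi,e_j\rangle+o_P(N),&\text{short platoon}.\end{cases}\tag{15}$$

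We have $\|\Pi_j^\top\xi\|\le2\|\xi\|$. Given $e_0$, Azuma's inequality bounds the probability that either sum deviates by $\|\xi\|^2$ in a given direction by
$$\exp\Big(-\frac{\|\xi\|^2}{8(N+1)\Delta^2\|K\|_1^2}\Big).$$
For small $h_0$, Lemma 2 gives $\|\xi\|^2\ge\mathcal E/2$ with probability tending to one. Since $\sigma^2\ge K_1^2\Delta^2/6$ and $b\le K_2$, the step $\Delta$ cancels and the claim follows. ∎

### C. Differential Privacy

We now show that the statistic $Y$ is asymptotically optimal. In this subsection we assume
$$v_0\notin\Delta\mathbb Z,\qquad h\le N^{-C_0}, \tag{16}$$
where $C_0$ is a sufficiently large absolute constant. We write $X\preceq X'$ if $X\le CN^{C'}X'$ for an absolute constant $C'$. Only finitely many such exponents occur. We may therefore choose $C_0$ so that every quantity below that is $\preceq h^{1/16}$ tends to zero.

Call a strictly causal filter *tame* if $\|F\|_2\preceq1$. By (6) and Burkholder's inequality, a tame filter has the following properties, uniformly in time.

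- **(T1)** It maps a bounded martingale difference sequence, or any signal with $L^4$ norm $\preceq h^{1/2}$, to a signal with $L^4$ norm $\preceq h^{1/2}$.
- **(T2)** It maps martingale differences with second moments at most $v$ to a signal with second moments $\preceq hv$.

By (8), $|H|\le CT^2/(1+|s|)$, so $H$ is tame. For $\lambda\in[0,4]$ we have $|1+\lambda G|\ge(1-|w|)^2/|1-w|^2\ge cT^{-2}$. Hence
$$\|(I+G\mathcal L)^{-1}\|\le CT^2 \tag{17}$$
for every symmetric matrix $\mathcal L$ with spectrum in $[0,4]$, which includes the matrix of (7). It follows that $\|\varepsilon_i[k]\|_{L^4}\preceq h^{1/2}$ in both platoons.

Set
$$\ell=\lceil\eta N\rceil,\qquad \mathcal J=\{m+2\ell+1,\dots,N\},\qquad \psi_j=\varphi_jRe_0=\xi_j+\xi_{2N+3-j}.$$
For $j\in\mathcal J$, property (T1) gives $\|\psi_j[k]\|_{L^4}\preceq h^{1/2}$. Let $\nabla x[k]=(x[k]-x[k-1])/h$ with $x[-1]=0$. This filter has modulus at most $|s|$, so $\sqrt N\,\nabla\varphi_jR$ is negligible and
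$$\mathbb E\|\nabla\psi_j\|^2\le CN^{-1/6}. \tag{18}$$
Any contraction $W$ satisfies $\|W^\top Wx-x\|^2\le\|x\|^2-\|Wx\|^2$. Lemma 2 therefore gives, uniformly for $\eta N\le J\le J+i\le4N$,
$$\mathbb E\|(w^i)^\top\xi_{J+i}-\xi_J\|^2=o(N). \tag{19}$$

**Lemma 3.** In either platoon, the martingale sum $\sum_{j\in\mathcal J}\langle\psi_j,e_j\rangle$ has predictable variation $(1+o_P(1))\,2|\mathcal J|\sigma^2\mathcal E$. Divided by $(2|\mathcal J|\sigma^2\mathcal E)^{1/2}$, it converges in law to a standard normal variable.

*Proof:* The predictable variation is $\sum_{j,k}\psi_j[k]^2\sigma_j^2[k]$. By (5), replacing $\sigma_j^2$ by $\bar\sigma_j^2$ changes it by $\preceq h^{1/2}$ in $L^1$. Next, $\bar\sigma_j^2-\sigma^2=\nabla\Omega_j$ with $\Omega_j$ bounded. Summation by parts shows that replacing $\bar\sigma_j^2$ by $\sigma^2$ changes it by at most $C\sum_j\|\psi_j\|\|\nabla\psi_j\|$. By (18), this is $o_P(N^2)$.

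It remains to evaluate $\sum_j\|\psi_j\|^2$. By Lemma 2, the two squared terms contribute $(2+o_P(1))|\mathcal J|\mathcal E$. By (19), each cross term $\langle\xi_j,\xi_{2N+3-j}\rangle$ equals $\langle\xi_N,\xi_{3N+3-2j}\rangle$ up to $o(N)$ in $L^1$. Summing the geometric series shows that $N^{-1}R\sum_jw^{3N+3-2j}$ is negligible. The cross terms therefore total $o_P(N^2)$.

The signals $\psi_j$ are predictable, and each increment $\psi_j[k]e_j[k]$ is $O(\sqrt N)=o(N)$. The martingale central limit theorem [13, Cor. 3.1] applies: a martingale array with uniformly vanishing increments and predictable variation tending to one in probability is asymptotically standard normal. ∎

Let $\mathrm{Hel}^2(\pi,\tilde\pi)=\sum(\sqrt\pi-\sqrt{\tilde\pi})^2$, which is subadditive over independent coordinates. The next lemma is a standard type of bound [14, Ch. V], and we include its proof.

**Lemma 4.** Let a discrete process $q'$ be adapted to some filtration, with conditional law $\pi_k$ at step $k$. Let a law $\tilde P$ have transition probabilities $\tilde\pi_k$, evaluated along $q'$. Put $\Sigma=\sum_k\mathbb E\,\mathrm{Hel}^2(\pi_k,\tilde\pi_k)$. Then the law of $q'$ is within total variation distance $6\sqrt\Sigma$ of $\tilde P$.

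*Proof:* By convexity of $\mathrm{Hel}^2$, we may use the natural filtration of $q'$. Let $X_k$ be the square root of the likelihood ratio of $\tilde P$ up to step $k$. The variable $X_k/X_{k-1}-1$ has conditional mean $-\mathrm{Hel}^2/2$ and conditional second moment at most $\mathrm{Hel}^2$. Stop the process when it first exceeds $2$. Its stopped value $X^*$ then satisfies $\mathbb E|X^*-1|\le2\sqrt\Sigma+\Sigma$. The distance is $\mathbb E(1-X_{n-1}^2)_+\le2\mathbb E|X^*-1|$, and it is also at most one. ∎

Suppose two scalars $x$ and $x+t$ are rounded with the same $U$ in (3). The results differ with probability at most $|t|/\Delta$, and their difference has variance $V(t)\le\Delta|t|$. Moreover,
$$\mathrm{Hel}^2\big(\mathcal Q_p(x),\mathcal Q_p(x+t)\big)\le\frac2\Delta\min\Big\{|t|,\ \frac{t^2}{\operatorname{dist}(x,\Delta\mathbb Z)}\Big\}. \tag{20}$$
The first bound follows from the coupling. It implies the second unless $|t|\le\operatorname{dist}(x,\Delta\mathbb Z)$. In that case both points lie in one cell, and we use $(\sqrt\pi-\sqrt{\tilde\pi})^2\le(\pi-\tilde\pi)^2/\pi$.

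Bound (20) degenerates near the lattice, and the nominal acceleration is a lattice point. We therefore need an occupation estimate.

**Lemma 5.** Let $\zeta=h^{3/4}$. In the short platoon, each coordinate of $x_m$ satisfies
$$\sum_{k<n}\mathbb P\big(\operatorname{dist}(x_{m,\iota}[k],\Delta\mathbb Z)\le\zeta\big)\preceq h^{-3/4}.$$

*Proof:* Let $\mathcal A_k$ be the event that $|\varepsilon_i[k]|\le\frac12\operatorname{dist}(v_0,\Delta\mathbb Z)$ for $|i-m|\le1$. Its complement has probability $\preceq h^2$, which settles the velocity.

The nominal position is within $2h^{1/4}$ of the lattice for $\preceq h^{-3/4}$ steps. Also $\mathbb P(|\varepsilon_m[k]|>h^{1/4})\preceq h$. This settles the position.

For the acceleration we use a discrete form of Tanaka's formula. The increment of $a_m$ is $A_k=(1-\mathrm e^{-h/\tau})(u_m-a_m)$, and its conditional mean has $L^1$ norm $\preceq h^{3/2}$. On $\mathcal A_k$, the lattice point nearest to $a_m$ is $0$ and $|A_k|\le Ch\le\zeta$. On the same event, the rounding of $v_m$ gives $A_k$ a conditional variance of at least $ch^2$.

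Let $f(0)=f'(0)=0$ and $f''=\mathbf 1_{[-2\zeta,2\zeta]}$. Then $|f'|\le2\zeta$, and
$$f(a+A)-f(a)\ge f'(a)A+\tfrac12A^2\,\mathbf 1\{|a|\le\zeta,\ |A|\le\zeta\}.$$
Summing over $k$ and taking expectations gives $h^2\sum_k\mathbb P(|a_m[k]|\le\zeta,\ \mathcal A_k)\preceq\zeta h^{1/2}$, as required. ∎

**Theorem 3.** Under (4) and (16), for every $\epsilon\ge0$,
$$\delta_N(\epsilon,T)\longrightarrow\delta_\mu(\epsilon):=\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-\mathrm e^\epsilon\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big),$$
where
$$\mu^2=\frac{8K_1\Lambda^{3/2}}{3(1-\theta)\sqrt{\pi(K_2-\tau K_1)}}. \tag{21}$$

*Proof:* Step 1 proves the lower bound on $\delta_N$. Steps 2–6 prove the upper bound, by biasing the rounding in the long platoon so that its front reproduces the short platoon exactly.

**Step 1: The attack.** By (19), $\mathbb E\|\Pi_j^\top\xi-\psi_j\|^2=o(N)$ uniformly for $j\in\mathcal J$. The terms of (15) with $j\notin\mathcal J$ have total variance at most $C\eta N^2$ for large $N$, with $C$ independent of $\eta$. Apply Lemma 3 and then let $\eta\to0$.

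It follows that $Y/(2(N-m)\sigma^2\mathcal E)^{1/2}$ is asymptotically normal with variance one. Its limiting mean is $0$ in the long platoon. In the short platoon it is
$$\lim\frac{4\mathcal E}{(2(N-m)\sigma^2\mathcal E)^{1/2}}=\mu .$$
The event that this statistic exceeds $\epsilon/\mu+\mu/2$ gives $\liminf\delta_N\ge\delta_\mu(\epsilon)$.

**Step 2: A biased long platoon.** For $j\in\mathcal J$ put $\vartheta_j=2\psi_j/(\sigma^2|\mathcal J|)$. By Lemma 2, $|\vartheta_j|\le CN^{-1/2}$. Let $\tilde P$ be the law of all messages in the long platoon when each vehicle $j\in\mathcal J$ adds $\vartheta_jK_\iota V(x_{j,\iota})$ to coordinate $\iota$ before rounding.

For large $N$ the shifted point stays in its cell. The probability of each outcome is then multiplied by $1+X$, where $X=\vartheta_jK_\iota(q_{j,\iota}-x_{j,\iota})$. The density of $\tilde P$ with respect to the unbiased long platoon is thus $Z=\prod(1+X)$, the product being over $j,\iota,k$.

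Under the unbiased law, $\sum X=\sum_j\langle\vartheta_j,e_j\rangle$ and $\sum\mathbb EX^4\le C/N$. Hence $\sum X^2$ differs from the predictable variation of $\sum X$ by $o_P(1)$. Lemma 3 gives
$$\log Z\Rightarrow \mathsf N(-\mu_\eta^2/2,\ \mu_\eta^2),\qquad \mu_\eta^2=\lim\frac{8\mathcal E}{\sigma^2|\mathcal J|}=\frac{(1-\theta)\mu^2}{1-\theta-2\eta}. \tag{22}$$

**Step 3: The coupling.** Run the short platoon together with a long platoon, whose variables carry primes. Corresponding vehicles use the same uniform variables. Primed vehicle $i$ sends $q_i'=\mathcal Q_p(x_i'+\kappa_i)$ for a predictable shift $\kappa_i$, and we set $e_i'=K(q_i'-x_i'-\kappa_i)$. With $i_0=m+\ell$, the shifts are as follows.

| Vehicles | Shift $\kappa_i$ |
|---|---|
| $i\le m$ | $x_i-x_i'$ |
| $i=m+1,\ m+2$ | $-K(x_i'-x_i)/K_2$, in the velocity only |
| $m+3\le i\le i_0$ | $f_i/K_2$, in the velocity only, with $f_i$ given by (24) |
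| $i\in\mathcal J$ | the shift of Step 2, evaluated at $x_i'$ |
| all others | $0$ |

Then $q_i'=q_i$ for $i\le m$, so the heard part of $q'$ has exactly the law $P_N$. Vehicles $i<m$ receive the same inputs in both platoons, so their shifts vanish.

Put $D_i=y_i'-y_i$, with $y_{N+1}=y_N$ and $D_{N+2}=D_{N+1}$. Put $\nu_i=e_i'-e_i$ for $i\le N$, and $\nu_{N+1}=0$. The $\nu_i$ are bounded martingale differences, and the remark before (20) gives
$$\mathbb E\nu_i^2\le C\,\mathbb E|x_i'+\kappa_i-x_i|\qquad(i\le N). \tag{23}$$
Define
$$g_j=K\kappa_j=\sigma_j'^2\vartheta_j\quad(j\in\mathcal J),\qquad g_{N+1}=e'_{N+1}-y_N .$$
Let $g_i$ and $f_i$ be zero at all other indices. Then $D_i=0$ for $i\le m$, and $D_i=\nu_i$ for $i=m+1,m+2$. For $m+3\le i\le N+1$,
$$D_i=G\partial^2D_i+g_i+f_i+\nu_i .$$

The sources $g_j$ radiate the wave
$$D_i^\circ=\frac{1-w}{1+w}\sum_j\big(w^{|i-j|}+w^{2N+3-i-j}\big)g_j ,$$
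which solves $D_i^\circ=G\partial^2D_i^\circ+g_i$ with $D^\circ_{N+2}=D^\circ_{N+1}$. For $i\le m+2\ell$ it equals
$$\frac{1-w}{1+w}\,w^{i_0-i}\rho,\qquad\text{where}\quad \rho=w^{-i_0}\sum_j\varphi_jg_j .$$
We choose $f_i$ to absorb this wave. Take a cutoff with $\chi_i=0$ for $i\le m+3$ and $\chi_i=1$ for $i\ge i_0$, whose first and second differences are $O(N^{-1})$ and $O(N^{-2})$. Set
$$f_i=\Xi_i\rho,\qquad \Xi_i=-\Big(\chi_i-\chi_{i-1}+\frac{\partial^2\chi_i}{1-w^2}\Big)w^{i_0-i}. \tag{24}$$
The signal $\rho$ is strictly causal in the $g_j$, so $f_i$ is predictable. By (9),
$$N|\Xi_i|\le C\Big(1+\frac1{N|s|}\Big). \tag{25}$$
Direct substitution gives $\chi_iD_i^\circ=G\partial^2(\chi D^\circ)_i+g_i+f_i$. Therefore $\tilde D=D-\chi D^\circ$ satisfies
$$\tilde D_i=G\partial^2\tilde D_i+\nu_i\quad(m+3\le i\le N+1),\qquad \tilde D_{m+2}=\nu_{m+2},\quad \tilde D_{N+2}=\tilde D_{N+1}. \tag{26}$$

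**Step 4: The mismatch dies out toward the front.** We have $\varepsilon_i'-\varepsilon_i=H\partial^2D_i$, with the convention $\varepsilon_{N+1}=0$. By (17) and (26), this is a sum of tame filters applied to the $\nu_j$ and the $g_j$. Also $|g_j|\le C|\psi_j|$ for $j\in\mathcal J$, and $g_{N+1}=e'_{N+1}-e_N-K\varepsilon_N$. By (T1), all $\varepsilon_i'$ and $\kappa_i$ have $L^4$ norm $\preceq h^{1/2}$. By (23), $\mathbb E\nu_i^2\preceq h^{1/2}$.

Since $\chi_{m+3}=0$,
$$\partial^2D_{m+2}=\nu_{m+1}-2\nu_{m+2}+\tilde D_{m+3},\qquad \partial^2D_{m+1}=\nu_{m+2}-2\nu_{m+1},\qquad \partial^2D_m=\nu_{m+1}.$$
These involve only the $\nu_j$. Applying (T2) and (23) alternately gives
$$\begin{aligned}&\mathbb E|x_i'-x_i|^2\preceq h^{3/2},&&\mathbb E\nu_i^2\preceq h^{3/4}\qquad(i=m+1,\ m+2),\\ &\mathbb E|x_{m+1}'-x_{m+1}|^2\preceq h^{7/4},&&\mathbb E\nu_{m+1}^2\preceq h^{7/8},\\ &\mathbb E|x_m'-x_m|^2\preceq h^{15/8}.\end{aligned}\tag{27}$$

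**Step 5: Little is left to absorb.** We claim that
$$\mathbb E\|Nf_i\|^2\le CN^{5/6}. \tag{28}$$
For $j\in\mathcal J$ write
$$g_j=\frac2{|\mathcal J|}\psi_j+\frac2{\sigma^2|\mathcal J|}\Big[(\bar\sigma_j^2-\sigma^2)\psi_j+(\sigma_j'^2-\bar\sigma_j^2)\psi_j\Big],$$
and expand $y_N$ by (12). This splits $\rho$ into five parts. Each filter $w^{-i_0}\varphi_j$ that occurs contains a factor $w^\ell$.

(a) The terms $2\psi_j/|\mathcal J|$ and the head term of $y_N$ combine into a single filter applied to $e_0$:
$$w^{-i_0}R\Big[\frac2{|\mathcal J|}\sum_{j\in\mathcal J}\varphi_j^2-w^{2N+1}(1+w)^2\Big].$$
Here the leading terms cancel, because $\varphi_j^2=2w^{2N+3}+w^{2j}+w^{4N+6-2j}$. The bracket equals
$$\frac2{|\mathcal J|}\sum_{j\in\mathcal J}\big(w^{2j}+w^{4N+6-2j}\big)-w^{2N+1}(1-w)(1+3w).$$
Summing the geometric series bounds the whole filter by $C\big(|s|+\min\{1,(N|s|)^{-1}\}\big)|w|^\ell|R|$. By (25), its product with $N\Xi_i$ is negligible.

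(b) The follower terms of $y_N$ are $N$ mutually orthogonal signals. After multiplication by $N\Xi_i$, each filter is bounded by $C(|s|+1/N)|w|^\ell|R|$. This is $N^{-1/2}$ times the bound for a negligible filter, so these terms contribute $O(N^{5/6})$ in total.

(c) After multiplication by $N\Xi_i$, the filter applied to $e'_{N+1}$ is bounded by $C(1+(N|s|)^{-1})|w|^\ell$. Since $\|w^\ell\|_2^2\le CN^{-1/2}$ and $|R|\ge1/2$, it contributes $O(N^{5/6})$.

(d) For the oscillating part of the variance, use
$$(\bar\sigma_j^2-\sigma^2)\psi_j=\nabla(\Omega_j\psi_j)-\Omega_j[\,\cdot-1]\,\nabla\psi_j .$$
We have $\|N\Xi_iw^\ell\nabla\|_\infty\le CN^{-1/2}$ and $\|N\Xi_i\|_\infty\le CN^{1/3}$. Averaging over $j$ and using Lemma 2 and (18), this part contributes $O(1+N^{2/3-1/6})$.

(e) By (5) and Step 4, $\mathbb E\|(\sigma_j'^2-\bar\sigma_j^2)\psi_j\|^2\preceq h$. This part contributes $o(1)$.

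Together, (a)–(e) prove (28).

**Step 6: Comparison of the laws.** Apply Lemma 4 to $q'$ and $\tilde P$. Their transition probabilities differ only at vehicles $m,\dots,i_0$.

For $m<i\le i_0$ only the velocity is shifted. Except with probability $\preceq h^2$, the velocity $v_i'$ is at least $\frac12\operatorname{dist}(v_0,\Delta\mathbb Z)$ away from the lattice. By (20), (27) and (28), these vehicles contribute at most $CN^{-1/6}$ to $\Sigma$, plus a term $\preceq h^{1/2}$.

For vehicle $m$, use the second bound in (20) when a coordinate of $x_m$ is farther than $\zeta$ from the lattice. Otherwise use the first bound and the Cauchy–Schwarz inequality. By (27) and Lemma 5, the contribution is
$$\preceq h^{7/8}/\zeta+\big(h^{7/8}h^{-3/4}\big)^{1/2}\le2h^{1/16}.$$

Thus $\Sigma\to0$, and $P_N$ is within $o(1)$ in total variation of the heard marginal of $\tilde P$. Consequently,
$$\delta_N(\epsilon,T)\le\max\big\{1-\mathbb E\min(Z,\mathrm e^\epsilon),\ \mathbb E(1-\mathrm e^\epsilon Z)_+\big\}+o(1).$$
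Both entries are expectations of bounded continuous functions of $\log Z$. By (22), both tend to $\delta_{\mu_\eta}(\epsilon)$. Letting $\eta\to0$ completes the proof. ∎

**Remark 1.** Assume (16) and $m/N\to\theta<1$. By Theorem 3 and monotonicity in $T$, we have $\delta_N(0,T)\to0$ if $T/N^{4/3}\to0$. If $T/N^{4/3}\to\infty$, then $\delta_N(\epsilon,T)\to1$ for every fixed $\epsilon$.

**Remark 2.** The exponent has a simple informal explanation. By time $T$, the head vehicle's rounding errors have built up a wave of energy about $T^{3/2}/N$ at each vehicle. One more vehicle lowers the natural frequencies by a relative amount of about $1/N$. The $N$ vehicles can disguise this by each biasing its rounding by about $1/N$ of that wave. The statistical cost is $N\cdot N^{-2}\cdot T^{3/2}/N$, which is of order one at $T=N^{4/3}$.

### D. Trade-off Between Control and Privacy

For the single-release guarantee of [1], privacy improves as $\Delta$ grows. The limit (21) contains no $\Delta$. A coarser quantizer strengthens the probing signal of the head vehicle and the masking noise of the followers by the same factor. Thus, under (16), no fixed increase of the step improves the limiting membership privacy.

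The limit does improve with the damping margin $K_2-\tau K_1$, and with the number of unheard vehicles. Hearing the whole front half instead of only the first two vehicles multiplies $\mu^2$ by just two.

As an example, take $K=[1,2,1]$, $\tau=0.5$ and $\theta=0$, so that $\mu^2\approx1.23\,\Lambda^{3/2}$. The limiting values of $\delta_N(0,T)$ at $\Lambda=0.1$, $1$ and $5$ are about $0.08$, $0.42$ and $0.94$. These numbers evaluate the limit formula, and we claim no accuracy for short platoons.

The leak can be removed in two ways. One is to use a look-ahead topology, by Theorem 1. The other is to have the last vehicle simulate virtual followers up to a fixed total length, which makes the law of the record independent of the true length.

## V. Conclusion

In a bidirectional platoon that starts in exact formation at constant speed, probabilistic quantization discloses something that exact messages conceal: whether one more vehicle is present beyond the listener's range. A listening time of order $N^{4/3}$ suffices at every small sampling period. With polynomially fast sampling and a cruising speed off the lattice, this order is also necessary, and the limiting privacy curve is Gaussian and independent of the quantization step.

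We have not proved the matching privacy bound for a fixed sampling period, or for a cruising speed on the lattice. The bidirectional-leader topology and the effect of physical disturbances also remain open.
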